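# Exact Limits of Lifting Facility Location Facets to Metric Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher, Labbé, Nickel and Sonneborn lift facets of the uncapacitated facility location polytope to the uncapacitated multiple allocation hub location problem. We determine how much this method can achieve. For metric distances, symmetric flows and discount factor $\alpha$, the relaxation containing the lifts of *all* facility location facets has worst-case integrality gap exactly $1/(1-\alpha+\alpha^2)$. Adding all valid inequalities on boundedly many commodities leaves this value unchanged. For rational $\alpha$, so does adding any class of valid inequalities that is recognizable in NP, unless NP = coNP; for $\alpha<1/3$ this statement also assumes the Unique Games Conjecture.

We also study the compact formulation obtained from the simplest lifts. It is exact for all flows, fixed costs and discount factors if and only if the cities lie on a line. On ultrametrics its gap is exactly $4/(2+\sqrt{4-2\alpha})$.

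**Keywords:** hub location, facility location, lifting, valid inequalities, integrality gap.

## 1 Introduction

In the uncapacitated multiple allocation hub location problem (UHL), hubs are opened at a fixed cost and each commodity travels through one or two open hubs. Travel between hubs is discounted by a factor $\alpha\in[0,1]$.

[Hamacher et al., 2000] give a rule that turns inequalities for uncapacitated facility location (UFL) into inequalities for UHL. The simplest UFL facets yield their formulation FACET-UHL, whose bound is still the benchmark for new formulations [Fernández and Zerega, 2025]. They prove that its relaxation is integral for two potential hubs, observe that it is almost always exact on metric test data, and propose lifting further UFL facets. Other inequalities for UHL were found by [Marín, 2005] and [Marín et al., 2006].

On metric instances, FACET-UHL inherits a gap of at least $1.463$ from UFL ([Guha and Khuller, 1999]; see also [Hajiaghayi et al., 2026]). This says nothing about the limits of lifting, because the full set of lifted facets removes every gap inherited from UFL. Approximation algorithms relate metric hub location to facility location at a constant loss ([Benedito and Pedrosa, 2019], [Jost, 2023]). We know of no published determination of the strength of the lifted inequalities.

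We show that, for symmetric flows, all lifted facets together have gap exactly $1/(1-\alpha+\alpha^2)$. Lifting therefore improves the worst case for every $\alpha$, but at $\alpha=1/2$ it leaves a gap of $4/3$. Under the assumptions of Theorem 3.5, no further class of valid inequalities with short membership proofs lowers this value.

Section 2 defines the relaxations, and Section 3 proves these results. Section 4 determines the metrics to which the two-hub integrality theorem extends. Section 5 treats tree metrics, on which the UFL relaxation is exact [Kolen, 1983] but FACET-UHL is not. Section 6 contains conclusions.

## 2 FACET-UHL and the Lifted Relaxation

A *metric instance* has a set $\mathcal H$ of $n$ cities, all of them potential hubs, with a metric $d$ and fixed costs $F_j\ge0$. The commodities form a nonempty set $\mathcal K$ of ordered pairs of distinct cities. For $k=(s,t)$ with flow $W_{st}\ge0$, the route $(i,j)$ costs
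$$C_{ijk}=W_{st}\,(d_{si}+\alpha d_{ij}+d_{jt}).$$

We assume throughout that $\mathcal K$ is closed under reversal and that $W_{st}=W_{ts}$. Averaging the flows in the two directions puts any instance in this form, without changing its optimum or its FACET-UHL bound.

Written with ordered routes, the LP relaxation of FACET-UHL is
$$
\begin{aligned}
\min\quad&\sum_{i,j,k}C_{ijk}X_{ijk}+\sum_jF_jY_j\\
\text{s.t.}\quad&\sum_{i,j}X_{ijk}=1&&\text{for all }k,&&(1)\\
&\sum_iX_{ijk}+\sum_{i\ne j}X_{jik}\le Y_j&&\text{for all }j,k,&&(2)\\
&X\ge0,\quad 0\le Y\le1.&&&&(3)
\end{aligned}
$$
Let $z_F$ be its value. Let $\mathcal P_{UHL}$ be the convex hull of its integer points, and let $z^*$ be the integer optimum.

The polytope $\mathcal P_{UFL}$ is the convex hull of the $0/1$ vectors $(x,y)$ with $\sum_jx_{jk}=1$ and $x_{jk}\le y_j$ for $j\in\mathcal H$, $k\in\mathcal K$. The *lift* of a valid inequality $\sum a_{jk}x_{jk}+\sum b_jy_j\le b_0$ is
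$$\sum_{i,j,k}\max\{a_{ik},a_{jk}\}X_{ijk}+\sum_jb_jY_j\le b_0.\tag{4}$$
It is valid for $\mathcal P_{UHL}$ [Hamacher et al., 2000, proof of Theorem 3.4].

Let $\mathcal L$ consist of the points that satisfy (1)–(3) and the lifts of all facets of $\mathcal P_{UFL}$, whether or not these lifts define facets. Let $z_L$ be the minimum cost over $\mathcal L$, so that $z_F\le z_L\le z^*$. The *gap* of a relaxation on a class of instances is the least $\rho$ such that $z^*$ never exceeds $\rho$ times the value of the relaxation.

A *choice rule* selects one of the hubs $i,j$ for each triple $(i,j,k)$. Given $X$, it defines $x_{hk}$ as the sum of those $X_{ijk}$ for which $h$ is selected.

**Lemma 2.1** *A point $(X,Y)$ satisfying (1)–(3) lies in $\mathcal L$ if and only if $(x,Y)\in\mathcal P_{UFL}$ for every choice rule.*

**Proof:** Every choice rule gives $\sum_jx_{jk}=1$ and $\sum a_{jk}x_{jk}\le\sum\max\{a_{ik},a_{jk}\}X_{ijk}$. So the lifted inequalities imply that $(x,Y)$ satisfies every facet inequality. Conversely, (4) follows from the rule that selects a hub with the larger coefficient. □

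The substitution $X_{ij(s,t)}\leftrightarrow X_{ji(t,s)}$ preserves both $\mathcal L$ and the cost. By averaging, $\mathcal L$ has an optimal point that is invariant under this substitution. We call such a point *symmetric*.

For a vector $Y$ and a set $B$ we write $Y(B)=\sum_{j\in B}Y_j$.

## 3 The Gap Left by All Lifted Facets

Put $\kappa=1-\alpha+\alpha^2$.

**Theorem 3.1** *Every metric instance with symmetric flows satisfies $z^*\le z_L/\kappa$.*

**Proof:** Take a symmetric optimal point $(X,Y)\in\mathcal L$, and apply Lemma 2.1 to the rule that selects the first hub. We obtain a random UFL solution that opens each $j$ with probability $Y_j$.

Fix a commodity $(s,t)$. Let $(I,J)$ be a random route distributed according to its $X$-values, and put
$$A=\mathbb E(d_{sI}+d_{Jt}),\qquad B=\mathbb E\,d_{IJ}.$$
The fractional cost per unit of flow is $A+\alpha B$.

The UFL solution assigns the clients $(s,t)$ and $(t,s)$ to open hubs $I'$ and $J'$. By symmetry, $I'$ is distributed as $I$ and $J'$ as $J$. Whatever their joint distribution is,
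$$\mathbb E\,d_{I'J'}\le\mathbb E\,d_{sI}+\mathbb E\,d_{sJ}\le2\,\mathbb E\,d_{sI}+B.$$
Likewise $\mathbb E\,d_{I'J'}\le2\,\mathbb E\,d_{Jt}+B$, and averaging gives $\mathbb E\,d_{I'J'}\le A+B$.

Thus the route $(I',J')$ has expected unit cost at most $A+\alpha(A+B)$. By the triangle inequality, the route $(I',I')$ has expected unit cost at most $A+B$. Use these routes with probabilities $(1-\alpha)/\kappa$ and $\alpha^2/\kappa$. The expected unit cost is then at most
$$\frac{(1-\alpha)\big((1+\alpha)A+\alpha B\big)+\alpha^2(A+B)}{\kappa}=\frac{A+\alpha B}{\kappa}.$$
The expected fixed cost is $\sum_jF_jY_j$, and $\kappa\le1$. □

In particular, $\mathcal L$ is exact for $\alpha\in\{0,1\}$. For the rest of this section let $0<\alpha<1$.

For the lower bound we need points of $\mathcal L$ that can be recognized without knowing the facets of $\mathcal P_{UFL}$.

**Lemma 3.2** *Let $T\ge2$. Let $(X',y)$ satisfy (1)–(3), with $y\le1/T$ and $y_o=0$ for some city $o$. Let $X^o$ send every commodity along $(o,o)$, and put*
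$$X=(1-1/T)X'+X^o/T,\qquad Y_o=1,\qquad Y_j=Ty_j\quad(j\ne o).\tag{5}$$
*Then $(X,Y)\in\mathcal L$.*

**Proof:** Constraints (1)–(3) are immediate. Let $S$ contain each city $j$ independently with probability $Y_j$, and fix a choice rule. For $B\subseteq\mathcal H\setminus\{o\}$, constraints (1) and (2) for $(X',y)$ give
$$\sum_{j\in B}x_{jk}\le(1-1/T)\min\{1,y(B)\}\le1-e^{-Ty(B)}\le\Pr[S\cap B\ne\emptyset].$$
The middle step uses concavity and $e^{-T}\le1/T$. If $o\in B$, the probability is $1$, so the inequality between the outer terms holds for every $B$.

By the supply–demand form of Hall's theorem, each $k$ can be assigned to a random member of $S$ with distribution $(x_{jk})_j$. Hence $(x,Y)\in\mathcal P_{UFL}$, and Lemma 2.1 applies. □

We now encode labeling problems as hub location instances. Representing labels by vertices, and excluding shortcuts by large girth, are ideas from hardness proofs for spanners ([Kortsarz, 2001], [Dinitz et al., 2016]).

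A *game* $G$ consists of a simple bipartite graph $(U,V,E)$, positive edge weights $\omega_e$ of sum $1$, a finite label set $\Sigma_w$ for each vertex $w$, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=uv$ with $u\in U$. A labeling $\ell$ *satisfies* $e$ if $\pi_e(\ell_u)=\ell_v$. Let $\operatorname{val}(G)$ be the largest weight satisfied by a labeling, and let $\omega(w)$ be the total weight of the edges at $w$.

Given $G$ and an integer $T\ge2$, we define an instance $\mathcal I(G,T)$. Its cities are a city $o$, the *terminals* $w\in U\cup V$, and the *label cities* $(w,\sigma)$ with $\sigma\in\Sigma_w$. The label cities of $w$ form its *cloud*. Distances are shortest path lengths in the network with the following links:

- a link of length $1-\alpha$ from each terminal to each city of its cloud;
- a *matching link* of length $2\alpha$ from $(u,\sigma)$ to $(v,\pi_e(\sigma))$, for each $e=uv$ and $\sigma\in\Sigma_u$;
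- a link of length $1$ from $o$ to every other city.

Each edge $e=uv$ gives two commodities, with $W_{uv}=W_{vu}=\omega_e/2$. The fixed cost is $0$ at $o$, $2$ at each terminal, and $\omega(w)/T^2$ at each city in the cloud of $w$.

We call $G$ *separated* if, for every edge $e=uv$ and all labels with $\pi_e(\sigma)\ne\tau$, no path of fewer than $1/\alpha$ matching links joins $(u,\sigma)$ to $(v,\tau)$.

Let $\mathcal Q$ be the set of points (5) for which:

- $y\le1/T$, and $y$ is a probability distribution on each cloud and is zero elsewhere;
- for each commodity $(s,t)$, the values of $X'$ form a joint distribution whose marginals are the distributions on the clouds of $s$ and $t$.

The polytope $\mathcal Q$ has an explicit linear description of polynomial size. By Lemma 3.2, $\mathcal Q\subseteq\mathcal L$.

**Lemma 3.3** *Let $G$ be separated.*

*(a) If $X'$ sends total flow $\nu$ along routes that are not matching links, the corresponding point of $\mathcal Q$ costs at most $2(\kappa+\nu+2/T)$.*

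*(b) The instance $\mathcal I(G,T)$ has $z^*\ge2\,(1-T^4\operatorname{val}(G))$.*

**Proof:** (a) All distances are at most $2$. A route between the two clouds of a commodity therefore has unit cost at most $2(1-\alpha)+2\alpha=2$. Along a matching link it has unit cost at most $2(1-\alpha)+2\alpha^2=2\kappa$. The route $(o,o)$ has unit cost $2$. The total flow is $1$, and the fixed cost is $\sum_wT\,\omega(w)/T^2=2/T$. Adding these contributions proves (a).

(b) We may assume that no terminal is open. Fix $e=uv$. We claim that a route $(i,j)$ from $u$ to $v$ has unit cost at least $2$, unless $i=(u,\sigma)$ and $j=(v,\pi_e(\sigma))$ for some $\sigma$.

*Case 1: the route uses $o$.* The route $(o,o)$ costs $2$. Any other such route costs at least $(1-\alpha)+\alpha+1=2$.

*Case 2: $i,j$ are label cities, and $i$ is outside the cloud of $u$ or $j$ is outside the cloud of $v$.* One of $d_{ui},d_{jv}$ is at least $1+\alpha$, and the other is at least $1-\alpha$.

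*Case 3: $i=(u,\sigma)$ and $j=(v,\tau)$ with $\tau\ne\pi_e(\sigma)$.* A path from $i$ to $j$ through $o$ has length at least $2$. A path that avoids $o$ and visits a terminal has length at least $2(1-\alpha)+2\alpha=2$. A path of matching links has length at least $2$ because $G$ is separated. Hence $d_{ij}=2$, and the route costs $2$.

This proves the claim, which applies symmetrically to the commodity $(v,u)$.

Let $n_w$ be the number of open hubs in the cloud of $w$. The fixed cost equals $\sum_{e=uv}\omega_e(n_u+n_v)/T^2$. So $e$ contributes at least $2\omega_e$ to the total cost, unless $n_u+n_v<2T^2$ and both ends of one of its matching links are open. Call such edges *cheap*.

Label each vertex by an independent, uniformly chosen open hub of its cloud, and arbitrarily if there is none. A cheap edge is satisfied with probability at least $1/(n_un_v)\ge T^{-4}$. The cheap edges therefore have total weight at most $T^4\operatorname{val}(G)$. □

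**Theorem 3.4** *On metric instances with symmetric flows, the gap of $\mathcal L$ is exactly $1/\kappa$. For every fixed $r$, it remains $1/\kappa$ after adding all valid inequalities for $\mathcal P_{UHL}$ that involve the $X$-variables of at most $r$ commodities and any number of $Y$-variables.*

**Proof:** Theorem 3.1 gives the upper bound. For the lower bound, fix $T$ and put $m=2T^5$. Regular graphs of any prescribed degree and arbitrarily large girth exist [Erdős and Sachs, 1963]. Taking a bipartite double cover, we obtain a bipartite graph with $N$ vertices, more than $3Nm\ln m$ edges, and girth greater than $\max\{r,1+1/\alpha\}$.

Give the edges equal weights. Use the label set $\mathbb Z_m$ and the maps $\pi_e(\sigma)=\sigma+c_e$, with independent uniform $c_e$. By Chernoff's bound, a fixed labeling satisfies more than $2|E|/m$ edges with probability at most $e^{-|E|/(3m)}<m^{-N}$. So for some choice of the $c_e$ we have $\operatorname{val}(G)\le T^{-5}$.

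This game is separated. Indeed, a path of fewer than $1/\alpha$ matching links from $(u,\sigma)$ to $(v,\tau)$ projects to a walk which, together with $e=uv$, contains no cycle. The shifts along the walk then cancel except for $c_e$, so $\tau=\sigma+c_e$.

Take the point of $\mathcal Q$ in which $y=1/m$ on all clouds and $X'$ is uniform on the matching links of each edge. By Lemma 3.3, the ratio of $z^*$ to its cost is at least
$$\frac{1-1/T}{\kappa+2/T},$$
which tends to $1/\kappa$ as $T\to\infty$.

It remains to check the additional inequalities. The edges of any $r$ commodities form a forest. In each component of this forest, isolated vertices included, label one vertex uniformly at random. Extend to a labeling $\ell$ that satisfies the forest. Open $o$ and the labels $\ell_w,\dots,\ell_w+T-1$ of each cloud. With probability $1/T$ route everything through $o$, and otherwise route each $(s,t)$ through $(s,\ell_s)$ and $(t,\ell_t)$.

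The mean of this integer solution agrees with our point on $Y$ and on the $r$ commodities. Our point therefore satisfies every valid inequality in these variables. □

Next we allow inequalities with arbitrary support. An *NP class of cuts* assigns to each instance a set of inequalities that are valid for $\mathcal P_{UHL}$ and have polynomially bounded encoding length, such that membership is in NP. The inequalities may depend on the costs, and their separation problem may be NP-hard. Clique inequalities and split cuts of FACET-UHL of polynomial encoding length are examples.

We use two known hardness results, each valid for every $\varepsilon>0$.

**(H1)** For games with label sets of a suitable constant size, it is NP-hard to distinguish value $1$ from value at most $\varepsilon$ ([Arora et al., 1998], [Raz, 1998]).

**(H2)** Assume the Unique Games Conjecture. Then for a suitable $m$ it is NP-hard to distinguish weighted systems of equations $\ell_v-\ell_u=c\pmod m$, $u\neq v$, of value at least $1-\varepsilon$ from those of value at most $\varepsilon$ [Khot et al., 2007].

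**Theorem 3.5** *Let $\alpha\in(0,1)$ be rational, and assume NP $\ne$ coNP. If $\alpha<1/3$, assume also the Unique Games Conjecture. Then $\mathcal L$, strengthened by any NP class of cuts, still has gap $1/\kappa$ on metric instances with symmetric flows.*

**Proof:** We first show that for each $T$ it is NP-hard to distinguish two kinds of separated games:

- **Yes:** there are $T$ labelings, pairwise different at every vertex, each violating weight at most $1/T$.
- **No:** $\operatorname{val}(G)\le T^{-5}$.

It suffices to obtain one labeling in the Yes case. We can then replace $\Sigma_w$ by $\Sigma_w\times\{1,\dots,T\}$ and let each $\pi_e$ preserve the second coordinate. This keeps the value and keeps the game separated.

If $\alpha\ge1/3$, every game is separated, since a path of matching links between opposite sides has odd length and the graph is simple. So (H1) applies.

If $\alpha<1/3$, put $g=\lceil1/\alpha\rceil$ and apply (H2) with $4\varepsilon\le\min\{T^{-5},1/g\}$. By a greedy cut, keep a bipartite subsystem of weight at least $1/2$. Call a cycle *inconsistent* if its signed sum of constants is nonzero; cycles of two parallel edges are included. While an inconsistent cycle of length at most $g$ exists, subtract its least weight from all its edges and delete the edges of weight zero. This takes polynomial time.

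Every labeling violates an edge of each inconsistent cycle. So if the original value is at least $1-\varepsilon$, we remove weight at most $g\varepsilon\le1/4$. If less than $1/4$ remains, output the No game from the proof of Theorem 3.4. Otherwise merge parallel edges and rescale the weights to sum $1$. The value is now at least $1-4\varepsilon$ or at most $4\varepsilon$, respectively. Every closed walk of length at most $g$ has signed sum zero, so the game is separated. This establishes the hardness claim.

The remaining argument follows an idea of [Karp and Papadimitriou, 1982]. Suppose that the strengthened relaxation has gap $\rho<1/\kappa$. Choose $T$ with $\rho(\kappa+3/T)<1-1/T$. For the instance $\mathcal I(G,T)$, let $\mathcal Q'$ be the set of points of $\mathcal Q$ of cost at most $2(\kappa+3/T)$.

In the Yes case, let $(X',y)$ be the average of the solutions given by the $T$ labelings. The point (5) then has integral $Y$, so it lies in $\mathcal P_{UHL}$. By Lemma 3.3(a) it lies in $\mathcal Q'$. Hence no valid cuts can make $\mathcal Q'$ empty.

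In the No case, $z^*\ge2(1-1/T)$ by Lemma 3.3(b). Since $\mathcal Q'\subseteq\mathcal L$, the choice of $T$ implies that no point of $\mathcal Q'$ satisfies all the cuts. By Helly's theorem, polynomially many of the cuts already make $\mathcal Q'$ empty.

These cuts, with their membership certificates, form a certificate for the No case that can be checked by linear programming. Thus NP = coNP. □

## 4 Hubs on a Line

The two-hub theorem of [Hamacher et al., 2000] extends to any number of collinear hubs. In the next theorem $\mathcal K$ is an arbitrary finite set, and the costs may have any sign.

**Theorem 4.1** *Let $p_1\le\dots\le p_n$ be real numbers. Suppose that*
$$C_{ijk}=f_k(p_i)+\beta_k|p_i-p_j|+g_k(p_j),$$
*with $f_k,g_k$ convex and $\beta_k\ge0$. Then $z_F=z^*$.*

**Proof:** Let $(X,Y)$ satisfy (1)–(3), and put $M=Y(\mathcal H)\ge1$. Divide $[0,M)$ into consecutive half-open intervals of lengths $Y_1,\dots,Y_n$, and let $P(z)=p_i$ on the $i$-th interval. We round by systematic sampling [Madow, 1949]: choose $\theta\in[0,1)$ uniformly, and open the hubs whose intervals meet $\theta+\mathbb Z$. Hub $i$ opens with probability $Y_i$.

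Fix a commodity and omit its index. For $\lambda\in[-\beta,\beta]$ and $a,b\in[0,M-1]$, define
$$\Phi_\lambda(a)=\int_a^{a+1}\big(f(P(z))-\lambda P(z)\big)\,dz,\qquad
\Psi_\lambda(b)=\int_b^{b+1}\big(g(P(z))+\lambda P(z)\big)\,dz.$$
Each integrand is first nonincreasing and then nondecreasing. Its least integral over a set of measure $1$ is therefore attained on an interval. Both marginals of $X$ are bounded by $Y$, and $\beta|p_i-p_j|\ge\lambda(p_j-p_i)$. It follows that
$$\sum_{i,j}C_{ij}X_{ij}\ge\min\Phi_\lambda+\min\Psi_\lambda.\tag{6}$$

For such an integrand $\varphi$, the difference $\varphi(a+1)-\varphi(a)$ is never negative after it has been positive. So the minimizers of $\Phi_\lambda$ form an interval, as do those of $\Psi_\lambda$. Let $\Delta(\lambda)$ be the set of differences $b-a$ of minimizers. It is a nonempty interval, and the graph of $\Delta$ is compact.

We claim that some $\lambda$ has minimizers $a,b$ with $\lambda(b-a)=\beta|b-a|$. This is clear if $\Delta(\beta)$ meets $[0,\infty)$ or $\Delta(-\beta)$ meets $(-\infty,0]$. Otherwise consider the set of $\lambda$ for which $\Delta(\lambda)$ meets $[0,\infty)$ and the set for which it meets $(-\infty,0]$. These sets are nonempty and closed, and they cover $[-\beta,\beta]$. So they intersect, and at a common point $0\in\Delta(\lambda)$.

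Let $z\in[a,a+1)$ and $z'\in[b,b+1)$ be the points of $\theta+\mathbb Z$, and route the commodity through their hubs. We have $z'\ge z$ if $b\ge a$, and $z'\le z$ if $b\le a$. Hence
$$\beta|P(z')-P(z)|=\lambda\,(P(z')-P(z)).$$
The expected routing cost is $\Phi_\lambda(a)+\Psi_\lambda(b)$, which by (6) is at most the fractional cost. □

The theorem covers potential hubs on a straight line in a normed space, with origins and destinations anywhere in that space.

It also covers arbitrary costs for two hubs. Let $c_1,c_2$ be the single-hub costs of a commodity, and let $c$ be the least cost of its four routes. Giving the cheaper two-hub route the cost $c$ changes neither $z_F$ nor $z^*$. Now take $\beta=0$, $f=(0,c_2-c)$ and $g=(c_1,c)$.

**Corollary 4.2** *For a finite metric on the cities, $z_F=z^*$ holds for all flows, all fixed costs and all $\alpha\in[0,1]$ if and only if the metric embeds isometrically in the real line.*

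**Proof:** Sufficiency follows from Theorem 4.1. For necessity we use a theorem of [Menger, 1928]: a metric that does not embed in the line either has three points whose triangle inequalities are all strict, or consists of the four corners of a rectangle with rectilinear distances.

In the first case, let $\sigma>0$ be the least slack of the three triangle inequalities, and let $D$ be the perimeter. Take $\alpha=1$ and total flow $1$ for each of the three pairs. Give these cities fixed cost $\sigma$, and give all others a prohibitive cost. Then $z^*\ge D+2\sigma$. Put $Y=1/2$ on the three cities, and split each commodity equally between the single-hub routes at its ends. This gives $z_F\le D+3\sigma/2$.

In the second case, number the corners cyclically, with $d_{12}=a\ge b=d_{23}>0$. Take $\alpha=0$, fixed costs $2a$, and total flow $1$ for each of $\{1,2\}$ and $\{3,4\}$. One hub costs $4a+2b$ in total, two hubs cost at least this much, and more hubs cost at least $6a$. Put $Y=1/3$. Split commodity $(1,2)$ equally among the routes $(1,1),(2,2),(4,3)$, and treat the others symmetrically. This gives $z_F\le4a+4b/3<z^*$. □

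## 5 Tree Metrics

An *ultrametric* satisfies $d_{uv}\le\max\{d_{uw},d_{wv}\}$ for all $u,v,w$. Equivalently, the cities are leaves of equal depth in a rooted tree. Put
$$\gamma=\frac4{2+\sqrt{4-2\alpha}},\qquad\text{so that}\qquad\alpha\gamma^2=8(\gamma-1).\tag{7}$$

**Theorem 5.1** *On ultrametric instances with symmetric flows, FACET-UHL has gap exactly $\gamma$, whereas $z_L=z^*$.*

**Proof:** Fix a commodity $(s,t)$. Put $D=d_{st}$ and $R=[(1-\alpha)D,D)$. Let $A_r$ and $B_r$ be the closed balls of radius $r\ge0$ about $s$ and $t$. They are disjoint for $r<D$ and equal for $r\ge D$.

For a nonempty hub set $S$, let $c(S)$ be the least unit cost of a route in $S$. Let $\chi_S(B)=1$ if $S\cap B=\emptyset$, and $\chi_S(B)=0$ otherwise. We claim that
$$c(S)=\int_{r\notin R}\big(\chi_S(A_r)+\chi_S(B_r)\big)\,dr+\int_R\big(1+\chi_S(A_r\cup B_r)\big)\,dr.\tag{8}$$
Let $p$ and $p'$ be the distances of $s$ and $t$ from $S$, say with $p\le p'$. The right side equals $p+p'+\min\{\alpha D,(D-p')^+\}$.

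If $p'\ge D$, a hub nearest to $s$ is also nearest to $t$, and $c(S)=p+p'$. Now let $p'<D$. Routes whose two access legs are shorter than $D$ have hub distance $D$, so the best of them costs $p+p'+\alpha D$. The best remaining route costs $p+D$. This proves (8).

*Exactness of $\mathcal L$.* The sets $A_r$ for $r\notin R$ and $A_r\cup B_r$ for $r\in R$ form a chain. So do the sets $B_r$ for $r\notin R$. Thus (8) can be written as
$$c(S)=\alpha D+\min_{j\in S}a_j+\min_{j\in S}b_j$$
for suitable vectors $a,b$. Take a symmetric optimal point of $\mathcal L$. For each unordered pair, let $(s,t)$ select the hub with the smaller $a$-value, and let $(t,s)$ select the hub with the smaller $b$-value. Lemma 2.1 gives a random set $S$ with marginals $Y$ and
$$\mathbb E\,c(S)\le\sum_{i,j}X_{ij(s,t)}\,c(\{i,j\})$$
for every commodity. Hence $z^*\le z_L$.

*Upper bound for FACET-UHL.* Let $(X,Y)$ satisfy (1)–(3), and put $h(B)=\min\{1,\gamma Y(B)\}$. We use dependent rounding in the manner of [Srinivasan, 2001]. The balls form a laminar family. Extend it to a binary tree of sets whose leaves are the single cities.

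Mark the root, which has $h=1$. At each marked node $B$ with children $B',B''$, use fresh randomness as follows.

- If $h(B)<1$, mark exactly one child, with probabilities $h(B')/h(B)$ and $h(B'')/h(B)$.
- If $h(B)=1$, mark the children with probabilities $h(B')$ and $h(B'')$, so that at least one is marked. This is possible because $h(B')+h(B'')\ge1$.

Let $S$ be the set of marked leaves. A node $B$ meets $S$ exactly when it is marked, which happens with probability $h(B)$. The marks of two siblings are nonpositively correlated, and their subtrees use independent randomness. Therefore two disjoint nodes $B,B'$ are both missed with probability at most $(1-h(B))(1-h(B'))$.

The expected fixed cost is at most $\gamma\sum_jF_jY_j$. By (2), a random route drawn from $X$ misses a set $B$ with probability at least $(1-Y(B))^+$. Using (8), we bound $\mathbb E\,c(S)$ minus $\gamma$ times the fractional unit cost, separately for each $r$. Write $m=Y(A_r)$ and $m'=Y(B_r)$.

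For $r\notin R$, the ball $A_r$ contributes at most $(1-\gamma m)^+-\gamma(1-m)^+$. This is never positive, and it equals $-(\gamma-1)$ when $\gamma m<1$. The same holds for $B_r$.

For $r\in R$, the contribution is at most
$$1-\gamma+(1-\gamma m)^+(1-\gamma m')^+-\gamma(1-m-m')^+.$$
This can be positive only if $\gamma m,\gamma m'<1$. In that case, with $\mu=m+m'$, it is at most
$$1-\gamma+(1-\gamma\mu/2)^2-\gamma(1-\mu)^+.$$
This function increases on $[0,1]$ and decreases on $[1,2/\gamma]$. Its maximum is $\gamma^2/4-2(\gamma-1)$.

If some $r\in R$ contributes positively, then $\gamma m,\gamma m'<1$ also for all $r<(1-\alpha)D$. By (7), the total is then at most
$$\alpha D\big(\gamma^2/4-2(\gamma-1)\big)-2(1-\alpha)D(\gamma-1)=0.$$
Hence $z^*\le\gamma z_F$.

*Lower bound for FACET-UHL.* Take $n$ cities at mutual distance $1$. Spread total flow $1$ evenly over all pairs, and put $F_j=(2-\alpha\gamma)/n$. A commodity has unit cost $2$, $1$ or $\alpha$ when zero, one or two of its ends are open. Opening a fraction $x$ of the cities therefore costs
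$$2-\alpha\gamma x+\alpha x^2-O(1/n)\ \ge\ 4-2\gamma-O(1/n).$$
The point $Y=1/2$, with each commodity split between the single-hub routes at its ends, costs $2-\alpha\gamma/2$. By (7) this equals $(4-2\gamma)/\gamma$. Let $n\to\infty$. □

The exactness of $\mathcal L$ extends neither to all trees nor to the plane.

**Proposition 5.2** *For every $0<\alpha<1$ there is an instance with four cities and $z_L<z^*$ whose metric is both a tree metric and a planar Euclidean metric.*

**Proof:** Put $M=2/(1-\alpha)$, and take
$$o=(0,0),\qquad a,a'=(-\sqrt3/2,\pm1/2),\qquad b=(M,0).$$
Then $o,a,a'$ have mutual distance $1$, and $d_{ab}=d_{a'b}=M+\delta$ with $0<\delta<1$. The four-point condition for tree metrics holds.

Let $F_o=0$, so that we may assume $o$ is open. For binary $Y$, the pair $\{a,a'\}$ has least unit cost
$$2-Y_a-Y_{a'}+\alpha Y_aY_{a'}.$$
For the pair $\{a,b\}$, hub $a'$ is never better than $o$. Its least unit cost is
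$$1+M-(1-\min\{\alpha,\delta\})Y_a-(1-\alpha)MY_b-\xi Y_aY_b,$$
where $\xi=\min\{\alpha,\delta\}-\alpha\delta>0$. The pair $\{a',b\}$ is analogous.

Give these three pairs total flows $1/\alpha$, $1/\xi$ and $1/\xi$. All linear coefficients above are negative. We can therefore choose nonnegative fixed costs so that the total cost is
$$c_0+Y_b+Y_aY_{a'}-Y_aY_b-Y_{a'}Y_b=c_0+(Y_b-Y_a)(Y_b-Y_{a'})\ge c_0$$
for a constant $c_0$.

Now put $Y_o=1$ and $Y_a=Y_{a'}=Y_b=1/2$. Split each commodity equally between two routes, and reverse these routes for the reversed commodity:

- $(a,a')$ uses $(a,a)$ and $(a',a')$;
- $(a,b)$ uses $(a,b)$ and $(o,o)$;
- $(a',b)$ uses $(a',b)$ and $(o,o)$.

The cost of this point is obtained by replacing the three products by $0$, $1/2$ and $1/2$. It equals $c_0-1/2$.

For any choice rule, $(x,Y)$ is the average of two UFL solutions with open sets $\{o,a,b\}$ and $\{o,a'\}$. By Lemma 2.1, the point lies in $\mathcal L$. □

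## 6 Conclusions

Table 1 collects the gaps. The bound $1.463$ is inherited from UFL, and the other entries are proved above.

| Metric | FACET-UHL | All lifted facets |
|---|---|---|
| line | $1$ | $1$ |
| ultrametric | $4/(2+\sqrt{4-2\alpha})$ | $1$ |
| tree, or Euclidean plane | $>1$ | $>1$ |
| arbitrary | $\ge1.463$ | $1/(1-\alpha+\alpha^2)$ |

Table 1: Worst-case gaps for symmetric flows and $0<\alpha<1$.

Lifting further UFL facets is unnecessary on a line, and it closes the whole gap on ultrametrics. On arbitrary metrics its limit is $1/(1-\alpha+\alpha^2)$. Under the assumptions of Theorem 3.5, this limit survives the addition of any NP class of cuts.

We have not determined the exact gaps for general trees or for the Euclidean plane. The planar case is of particular interest, since the usual test data lie there.
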